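\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem,booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TOP}{\operatorname{TOP}}
\newcommand{\Log}{\operatorname{Log}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A First-Moment Analysis of the \\ lil-KLUCB Bandit Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the sample complexity bound of T\'anczos, Nowak and Mankoff for lil-KLUCB, a best-arm identification algorithm for bounded rewards. The algorithm, its tuning constants and the success probability $1-2\delta$ are unchanged. We count the confidence intervals that fail to clear a fixed separating point and apply Markov's inequality to the count. This replaces the random confidence levels and the sub-exponential concentration of earlier analyses. Apart from elementary inequalities, the only result taken from the literature is Ville's inequality.
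\end{abstract}

\section{Best-Arm Identification with Bounded Rewards}

This paper revisits {\bf lil-KLUCB}, which T\'anczos, Nowak and Mankoff \cite{TNM} designed for crowdsourcing contests with thousands of entries. Their main theorem says that the algorithm finds the best of $n$ arms, with probability at least $1-2\delta$, from a number of samples that behaves roughly like
\[
\sum_{i\ge 2} d_i^{-1}\log\left(\delta^{-1}\log d_i^{-1}\right),
\]
where $d_i$ is a Chernoff information measuring how far arm $i$ is from being the best. A factor $\log n$ is paid for the best arm alone. Most of the work in their proof goes into two tasks:
\begin{enumerate}[leftmargin=*]
\item[(i)] To validate the confidence intervals, a deviation bound is proved for an empirical mean shrunk towards the true mean. The shrinkage is then undone by a delicate inequality between Bernoulli divergences.
\item[(ii)] To avoid paying $\log n$ for every arm, each arm is assigned the random confidence level at which its intervals are just valid. Its cost is expressed through this level, and the costs are added with a tail bound for independent sub-exponential variables.
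\end{enumerate}
Both can be avoided. For (i), a known peeling argument applies to the empirical mean itself and fits the constants of \cite{TNM}. Our main point concerns (ii). Each round can be charged to an interval that has not cleared a point separating the best mean from the others. Give arm $i$ a budget $m_i$ of the order of its term in the desired bound. By a geometric series, the expected number of its uncleared intervals beyond the budget is at most $\delta^2m_i$. So the total excess is at most the total budget, except with probability $\delta^2$, however many arms there are.

Section~\ref{sec:main} states the theorem and relates our argument to earlier ones. Section~\ref{sec:anytime} shows that the confidence intervals are valid, and Section~\ref{sec:analysis} carries out the count. These two sections contain the whole proof. Appendix~\ref{app:shrunk}, which the proof does not use, recovers the shrunk deviation bound mentioned in (i).

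\section{Problem Statement and Main Result}\label{sec:main}

There are $n\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_n$. Each arm carries an infinite i.i.d.\ sequence of rewards in $[0,1]$, and the sequences are independent. We write $\hat\mu_{i,t}$ for the average of the first $t$ rewards of arm $i$, whether or not the algorithm ever draws them. Throughout, $t\ge 1$ counts the samples of a single arm.

The Bernoulli divergence and the Chernoff information are
\begin{equation}\label{eq:chernoff}
D(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\qquad
D^*(x,y)=\min_{z\in[0,1]}\max\{D(z,x),D(z,y)\},
\end{equation}
with the usual conventions at $0$ and $1$. The divergence vanishes on the diagonal, is convex, and grows as either argument moves away from the other. The confidence interval of arm $i$ at level $\epsilon\in(0,\delta]$ is
\[
[L_i(t,\epsilon),U_i(t,\epsilon)]=\bigl\{y\in[0,1]:\ t\,D(\hat\mu_{i,t},y)\le c\,g(t,\epsilon)\bigr\},
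\qquad g(t,\epsilon)=\log\frac{\kappa\log_2(2t)}{\epsilon}.
\]
The constants are those of \cite{TNM}. One fixes $N=2^l$ for an integer $l\ge0$, and with $r=1+1/N$ sets
\[
c=\frac{N+1}{N-\log(N+1)},\qquad
K=\1_{\{l\neq0\}}\sum_{t=1}^N(\log_2 (2t))^{-r}+N\sum_{k\ge l}(k+1)^{-r},\qquad
\kappa=\delta^{1/(N+1)}K^{1/r}.
\]
Note that $K\ge 1$. All we use about $c$ and $\kappa$ is
\begin{equation}\label{eq:constants}
c\ge r^2,\qquad \kappa\le K,\qquad (\epsilon/\kappa)^r\le\epsilon/K .
\end{equation}
The first inequality follows from $\log(N+1)\ge N/(N+1)$, and the other two from $\kappa^r=\delta^{1/N}K$. They also hold if the $\delta$ in $\kappa$ is read as the level $\epsilon$. In particular, $g$ is positive and increasing in $t$.

The algorithm always uses $L_i(t):=L_i(t,\delta/(n-1))$ and $U_i(t):=U_i(t,\delta)$. Below, $L_i$ and $U_i$ denote these bounds at the current sample count of arm $i$. Ties may be broken in any way.

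\begin{center}
\fbox{\parbox{5.4in}{\underline{\bf lil-KLUCB} \cite{TNM}
\begin{enumerate}[itemsep=1pt]
\item Draw one reward from each arm.
\item Let $\TOP$ be the arm with the largest empirical mean, and let the \emph{challenger} $j$ maximize $U_j$ over $j\ne\TOP$.
\item If $L_{\TOP}>U_j$, stop and return $\TOP$. Otherwise play a \emph{round}: draw one reward from each of $\TOP$ and $j$, and go back to 2.
\end{enumerate}}}
\end{center}

Write $\Log x=\max\{1,\log x\}$. The following is Theorem~1 of \cite{TNM}.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $c_0=16c\log_2(8cK)$. With probability at least $1-2\delta$, lil-KLUCB stops and returns arm $1$, and the number of samples it draws after the $n$ initial ones is at most
\[
c_0\inf_{\tilde\mu_2,\dots,\tilde\mu_n}\left[
\frac{\log\bigl((n-1)\delta^{-1}\Log D^*(\mu_1,\tilde\mu)^{-1}\bigr)}{D^*(\mu_1,\tilde\mu)}
+\sum_{i\ge2}\frac{\log\bigl(\delta^{-1}\Log D^*(\mu_i,\tilde\mu_i)^{-1}\bigr)}{D^*(\mu_i,\tilde\mu_i)}\right],
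\]
where $\tilde\mu_i$ ranges over $(\mu_i,\mu_1)$ and $\tilde\mu=\max_{i\ge2}\tilde\mu_i$.
\end{theorem}

\begin{remark}
The formula printed in \cite{TNM} has $\log$ for $\Log$ and does not set the initial samples apart. Take $\delta<1/2$, since otherwise nothing is claimed. When all the values of $D^*$ are at most $1/e$, we have $\Log=\log$ and each of the $n$ fractions exceeds $1$. Theorem~\ref{thm:main} then gives the printed bound on the total number of samples, with constant $c_0+1$.

For unrestricted $D^*$ both conventions are needed. The printed expression tends to $-\infty$ as one of the values of $D^*$ increases to $1$, and is undefined beyond. Also, for fixed $\delta$, $\mu_1=1$, $\mu_i=0$ and $\tilde\mu_i=1-n^{-1/2}$, the bracket is $O(\sqrt n\log n+n/\log n)=o(n)$, which cannot pay for the initial samples. The constant $c_0$ is universal in the same sense as in \cite{TNM}: it is a number once $N$ is fixed.
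\end{remark}

\subsection{Comparison with previous work}

We know of no proof of Theorem~\ref{thm:main} other than the original one. Its treatment of task (ii) comes from the analysis of lil-UCB by Jamieson, Malloy, Nowak and Bubeck \cite{JMNB}, by way of the LUCB++ algorithm of Simchowitz, Jamieson and Recht \cite{SJR}.

Task (i) can be shortened with existing tools, and we claim no new method for it. Lemma~\ref{lem:max} is a well-known maximal form of Hoeffding's bound \cite{H}; see for example \cite{MG}. Peeling applied directly to the empirical divergence appears in Garivier and Capp\'e \cite{GC}. Iterated-logarithm versions are given by Garivier \cite[Theorem~3]{G} and by Shin, Ramdas and Rinaldo \cite[Theorem~1]{SRR}. Section~\ref{sec:anytime} runs this argument on the grid of \cite{TNM} and observes that $c\ge r^2$ suffices. Inserting it into the original proof gives the simplest route we could assemble from the literature, and that route still contains all of task (ii).

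Section~\ref{sec:analysis} starts from the older analysis of LUCB. Charging a round to an arm whose interval has not cleared a separating point is an idea of Kalyanakrishnan, Tewari, Auer and Stone \cite{KTAS}. Kaufmann and Kalyanakrishnan \cite{KK} combined it with a geometric series of Chernoff bounds with exponent $D^*$. They use the series as a union bound, to exclude every late deviation. Its sum over the arms must then be below $\delta$, and this costs $\log n$ and $\log(1/D^*)$ in each term. We read the same series as an expectation and tolerate as many late deviations as the total budget. First moments of such counts are standard in regret analysis \cite{GC,LS}, and Markov's inequality is applied to a number of misleading arms in elimination algorithms \cite{EMM,KKS}. What we have not found elsewhere is that this suffices for Theorem~\ref{thm:main}. Table~\ref{tab:compare} lists the savings.

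\begin{table}[h]
\caption{Ingredients of the two proofs.}\label{tab:compare}
\centering\small\smallskip
\begin{tabular}{p{3.1cm}p{7cm}p{4.7cm}}
\toprule
 & In \cite{TNM} & Here\\
\midrule
Valid intervals & Peeling for the shrunk mean, a monotonicity lemma for the boundary, and a comparison of divergences & Peeling for the mean\\[3pt]
Cost of one arm & Anytime bound at all levels, and a random level $\delta_i$ & Fixed-time Chernoff bound\\[3pt]
Sum over the arms & Sub-exponential concentration & Markov's inequality\\
\bottomrule
\end{tabular}
\end{table}

The count also delivers the stated probability. As written, the argument of \cite{TNM} spends $2\delta$ on correctness and another $\delta$ on the sum over the arms. Here correctness costs $2\delta-\delta^2$ and the sum costs $\delta^2$.

\section{Anytime Confidence Intervals from a Maximal Inequality}\label{sec:anytime}

Let $Y_1,Y_2,\dots$ take values in $[0,1]$ and satisfy $\E[Y_t\mid Y_1,\dots,Y_{t-1}]=\mu$ for all $t$, as the rewards of any one arm do. Let $\hat\mu_t$ be the average of the first $t$ terms, and let $[L(t,\epsilon),U(t,\epsilon)]$ be the interval built from it.

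\begin{theorem}\label{thm:anytime}
$\P(\exists t:\ L(t,\epsilon)>\mu)\le\epsilon$ and $\P(\exists t:\ U(t,\epsilon)<\mu)\le\epsilon$.
\end{theorem}

This is the coverage guarantee that \cite{TNM} obtains from its Theorem~3. We deduce it from Ville's inequality \cite{V}: if $(W_t)$ is a nonnegative martingale with mean $1$ and $w>0$, then $\P(\exists t: W_t\ge w)\le1/w$.

\begin{lemma}\label{lem:max}
For all $a\ge1$ and $d>0$,
\[
\P\bigl(\exists t\ge a:\ \hat\mu_t>\mu,\ D(\hat\mu_t,\mu)\ge d\bigr)\le e^{-ad}.
\]
The same bound holds with $\hat\mu_t<\mu$ in place of $\hat\mu_t>\mu$.
\end{lemma}

\begin{proof}
The event has probability zero unless $0<\mu<1$ and $D(x,\mu)=d$ for some $x\in(\mu,1]$. In that case it says that $\hat\mu_t\ge x$ for some $t\ge a$. Put $p=x/\mu$ and $q=(1-x)/(1-\mu)<p$. Then $W_t=\prod_{s\le t}(pY_s+q(1-Y_s))$ is a nonnegative martingale with mean $1$. If $\hat\mu_t\ge x$ and $t\ge a$, the weighted AM--GM inequality (with $0^0=1$) gives
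\[
W_t\ge\bigl(p^{\hat\mu_t}q^{1-\hat\mu_t}\bigr)^t\ge\bigl(p^xq^{1-x}\bigr)^t=e^{td}\ge e^{ad}.
\]
Now apply Ville's inequality. For the other side, replace $Y_s$ by $1-Y_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
Let $G$ consist of the integers $1,\dots,N-1$ and the integers $2^k(1+j/N)$ with $k\ge l$ and $0\le j<N$. Every $t$ lies in $[a,ra]$ for some $a\in G$. By the definition of $K$ and \eqref{eq:constants},
\begin{equation}\label{eq:grid}
\sum_{a\in G}e^{-rg(a,\epsilon)}=(\epsilon/\kappa)^r\sum_{a\in G}(\log_2(2a))^{-r}\le(\epsilon/\kappa)^rK\le\epsilon .
\end{equation}
If $L(t,\epsilon)>\mu$ for some $t\in[a,ra]$, then $\hat\mu_t>\mu$ and $D(\hat\mu_t,\mu)>c\,g(t,\epsilon)/t\ge r\,g(a,\epsilon)/a$. By Lemma~\ref{lem:max} this has probability at most $e^{-rg(a,\epsilon)}$. Summing over $a\in G$ proves the first claim, and the second is symmetric.
\end{proof}

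\section{Analysis of lil-KLUCB by Counting}\label{sec:analysis}

We may assume $\delta<1/2$. Fix $\tilde\mu_2,\dots,\tilde\mu_n$. To treat all arms alike, put $\tilde\mu_1=\tilde\mu$, $\epsilon_1=\delta/(n-1)$, and $\epsilon_i=\delta$ for $i\ge2$. Define
\[
d_i=D^*(\mu_i,\tilde\mu_i)\in(0,\infty),\qquad \lambda_i=\Log d_i^{-1},\qquad
m_i=\frac{4c}{d_i}\log\frac{4cK\lambda_i}{\epsilon_i},\qquad M=\sum_{i=1}^n m_i .
\]
The budget $m_i$ is chosen so that
\begin{equation}\label{eq:budget}
c\,g(t,\epsilon_i)<t\,d_i\qquad\text{for all }t>m_i .
\end{equation}
Indeed, with $v=td_i/(2c)$ we have $\log_2(2t)=\log_2v+\log_2(4c)+\log_2d_i^{-1}\le v+2c+2\lambda_i\le4c\lambda_ie^v$. Since $\kappa\le K$, this gives $c\,g(t,\epsilon_i)\le m_id_i/4+td_i/2$, and \eqref{eq:budget} follows.

Call a pair $(i,t)$ \emph{undecided} if $i=1$ and $L_1(t)\le\tilde\mu$, or if $i\ge2$ and $U_i(t)\ge\tilde\mu$. This is a property of the reward sequences and does not depend on the run of the algorithm.

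\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the event
\[
\Omega=\{U_1(t)\ge\mu_1\text{ for all }t\}\cap\{L_i(t)\le\mu_i\text{ for all }t\text{ and all }i\ge2\}.
\]
By Theorem~\ref{thm:anytime} and a union bound, each of the two events has probability at least $1-\delta$. They involve different arms, so $\P(\Omega)\ge(1-\delta)^2$. On $\Omega$ no arm $i\ge2$ is returned, as that would require $\mu_i\ge L_i>U_1\ge\mu_1$.

\medskip\noindent\textbf{On $\Omega$, every round uses up an undecided pair.}
If a round does not sample arm $1$, its challenger $j$ has $U_j\ge U_1\ge\mu_1>\tilde\mu$. If it samples arms $1$ and $i$, then $L_1\le U_i$: either $\TOP=1$ and the stopping test has just failed, or $\TOP=i$ and the empirical mean of arm $1$ is at most that of arm $i$. Hence $L_1\le\tilde\mu$ or $U_i\ge\tilde\mu$. In all cases some sampled arm forms an undecided pair with its current count. That count then increases, so no pair is used twice. Thus the number of rounds is at most the number of undecided pairs.

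\medskip\noindent\textbf{There are few undecided pairs.}
At most $M$ pairs have $t\le m_i$. Let $R$ be the number of undecided pairs with $t>m_i$. We claim that each of these satisfies
\begin{equation}\label{eq:deviation}
D(\hat\mu_{i,t},\mu_i)\ge d_i .
\end{equation}
Take $i\ge2$, so that $U_i(t)\ge\tilde\mu\ge\tilde\mu_i$. If $\hat\mu_{i,t}\le\tilde\mu_i$, then $\tilde\mu_i$ lies in the interval of level $\epsilon_i$. Hence $D(\hat\mu_{i,t},\tilde\mu_i)<d_i$ by \eqref{eq:budget}, and taking $z=\hat\mu_{i,t}$ in \eqref{eq:chernoff} gives \eqref{eq:deviation}. If $\hat\mu_{i,t}>\tilde\mu_i$, then $D(\hat\mu_{i,t},\mu_i)\ge D(\tilde\mu_i,\mu_i)\ge d_i$, by taking $z=\tilde\mu_i$. The case $i=1$ is the mirror image, starting from $L_1(t)\le\tilde\mu_1<\mu_1$.

By Lemma~\ref{lem:max} with $a=t$, the event \eqref{eq:deviation} has probability at most $2e^{-td_i}$. Since $e^{-m_id_i/2}\le\delta^2$ and $m_id_i\ge4$,
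\[
\E R\le\sum_{i=1}^n\sum_{t>m_i}2e^{-td_i}
\le\sum_{i=1}^n2\delta^2\sum_{t\ge1}e^{-td_i/2}
\le\delta^2\sum_{i=1}^n\frac4{d_i}\le\delta^2M .
\]
Markov's inequality gives $\P(R>M)\le\delta^2$.

\medskip\noindent\textbf{Conclusion.}
The event $\Omega\cap\{R\le M\}$ has probability at least $(1-\delta)^2-\delta^2=1-2\delta$. On it the algorithm stops within $2M$ rounds and returns arm $1$. As $\lambda_i/\epsilon_i\ge2$, the number of samples drawn in these rounds is at most
\[
4M\le c_0\sum_{i=1}^n\frac{\log(\lambda_i/\epsilon_i)}{d_i},
\]
which is the required bound for our choice of $\tilde\mu_2,\dots,\tilde\mu_n$. To pass to the infimum, let $\tau$ be the number of samples after the initial ones if arm $1$ is returned, and $\tau=\infty$ otherwise. We have shown that $\P(\tau\le x)\ge1-2\delta$ for every value $x$ of the bound, and $x\mapsto\P(\tau\le x)$ is right-continuous.
\end{proof}

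\appendix
\section{The Shrunk Variant of the Bound in Section~\ref{sec:anytime}}\label{app:shrunk}

Our proof bypasses Theorem~2 of \cite{TNM}. Since the experiments of that paper rely on it, we show that it also follows from Lemma~\ref{lem:max}.

\begin{proposition}\label{prop:shrunk}
In the setting of Section~\ref{sec:anytime},
\[
\P\Bigl(\exists t:\ \hat\mu_t>\mu,\ \ t\,D\bigl(\mu+(\hat\mu_t-\mu)/r,\ \mu\bigr)>g(t,\epsilon)\Bigr)\le\epsilon ,
\]
and the same bound holds with $\hat\mu_t<\mu$ in place of $\hat\mu_t>\mu$.
\end{proposition}

Part (i) of their theorem states that $\P(\exists t:\hat\mu_t-\mu>z_t)\le\delta$, where $z_t\in(0,1-\mu]$ solves $tD(\mu+z_t/r,\mu)=g(t,\delta)$, and $z_t=1-\mu$ if there is no solution. By strict monotonicity of $D(\cdot,\mu)$ on $[\mu,1]$ for $0<\mu<1$, that event is contained in the one above with $\epsilon=\delta$. For $\mu\in\{0,1\}$ it has probability zero. Part (ii) is symmetric.

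\begin{proof}[Proof of Proposition~\ref{prop:shrunk}]
By symmetry we treat upper deviations, and we may assume $0<\mu<1$. Fix $a\in G$ and let $b=\lfloor ra\rfloor$. Let $\sigma$ be the first $t\in[a,b]$ at which the two inequalities in the event hold, with $\sigma=\infty$ if there is none. Replace $Y_s$ by the constant $\mu$ for all $s>\sigma$. Because $\sigma$ is a stopping time, the new sequence still has conditional mean $\mu$.

If $\sigma<\infty$, the average of the first $b$ new terms is $\mu+S/b$, where $S=\sigma(\hat\mu_\sigma-\mu)>0$. By convexity, $u\mapsto uD(\mu+S/u,\mu)$ is nonincreasing for $u\ge\sigma$. Since $\sigma\le b\le r\sigma$,
\[
b\,D(\mu+S/b,\mu)\ \ge\ r\sigma\,D\bigl(\mu+S/(r\sigma),\mu\bigr)\ >\ r\,g(\sigma,\epsilon)\ \ge\ r\,g(a,\epsilon).
\]
Lemma~\ref{lem:max}, applied to the new sequence at time $b$, gives $\P(\sigma<\infty)\le e^{-rg(a,\epsilon)}$. Summing over $a\in G$ with \eqref{eq:grid} completes the proof.
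\end{proof}

\end{document}
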